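# Global Weight Bounds in Correlation Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-disagreement correlation clustering, every pair of objects carries two weights, and a clustering pays one or the other according to whether it separates the pair. Mandaglio, Tagarelli, and Gullo showed that approximation guarantees valid under the probability constraint extend to all instances obeying a single global weight bound. We give a direct proof of their theorem, with no auxiliary lemmas. The proof rests on one observation: up to scale, their reduction keeps the *correlation* of every clustering and does not increase the *total weight*. The same formula shows that the bound is necessary for their reduction. It also sharpens the guarantee of Pivot from $5$ to $1+4t$, where $t\le 1$ is the ratio between the two sides of the bound.

## 1 Introduction

Correlation clustering [2] asks for a partition of a set $V$ that respects pairwise evidence as far as possible. Separating a pair $e$ costs $w_e^+\ge 0$, keeping it together costs $w_e^-\ge 0$, and the total cost is to be minimized.

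**Local and global weight bounds.** Arbitrary weights admit an $\mathcal O(\log|V|)$-approximation [4, 7]. Constant factors are available under the *probability constraint*, which requires $w_e^++w_e^-=1$ for each pair [1]. Mandaglio, Tagarelli, and Gullo [8] replaced this requirement with a global one: the average of $w_e^++w_e^-$ must be at least the maximum of $|w_e^+-w_e^-|$. Their main theorem reduces such instances to probability-constrained ones with no loss in performance ratio.

**This work: a proof through correlation.** The proof in [8] tracks an offset for each pair and uses three lemmas. These check that the shifted weights are nonnegative, expand one objective in terms of the other and the offsets, and transfer an approximation factor under a sign condition on the sum of the offsets. A last step translates the sign condition into the global bound.

We look instead at what determines a performance ratio. The correlation of a clustering is the weight it avoids minus the weight it pays. In any instance,

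$$\text{performance ratio}\;=\;1+\frac{\text{best correlation}-\text{correlation attained}}{\text{total weight}-\text{best correlation}}.$$

Up to scale, the reduction changes only the total weight in this formula, and can only lower it. This is the whole argument.

**Benefits of the proof.** There are no offsets to track, no approximation factor to carry through the inequalities, and no intermediate condition to translate. The formula also explains why a global bound is enough: the sums $w_e^++w_e^-$ affect the ratio only through their total.

**Summary of contributions and outline.** After discussing earlier work (Section 2) and fixing notation (Section 3), we prove the theorem of [8] for every admissible choice of its parameters (Sections 4.1–4.2). We then derive two by-products, a converse and a sharper guarantee (Sections 4.3–4.4), and give a small example (Section 5).

## 2 Related Work

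**Weight bounds.** Under the probability constraint, Pivot has expected approximation factor $5$ [1], and the quadratic-time algorithm of Ostovari and Zarei has expected factor $3$ [10]. Puleo and Milenkovic [11] treat a wider class of pairwise bounds. The global bound, the reduction, and Theorem 1 below are due to Mandaglio et al. [8] (see also [9]). Theirs is the only earlier proof that we know of.

**The correlation objective.** Measuring a clustering by agreements minus disagreements goes back to Bansal et al. [2], and was studied by Charikar and Wirth [5]. Its affine relation to the disagreement cost is standard. It is also folklore that an approximation guarantee survives the addition of a nonnegative constant to a minimization objective (see [3] for a recent use). This fact underlies both the proof in [8] and ours, and eliminating the correlation from Equation (3) below recovers Lemma 2 of [8]. Our contribution is to describe the reduction by its effect on correlation and total weight, which makes the intermediate steps unnecessary.

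## 3 Problem Definition

Let $|V|\ge2$, let $P$ be the set of unordered pairs of distinct elements of $V$, and let $N=|P|$. If the input is a graph, its non-edges receive two zero weights.

**Problem 1 (Min-CC).** An instance $I$ assigns weights $w_e^+,w_e^-\ge0$ to each $e\in P$. The task is to find a partition $\mathcal C$ of $V$ minimizing

$$obj(I,\mathcal C)=\sum_{e\text{ together in }\mathcal C}w_e^-\;+\sum_{e\text{ separated in }\mathcal C}w_e^+ .$$

Min-PC-CC is the special case in which $w_e^++w_e^-=1$ for all $e\in P$.

We call $d_e=w_e^+-w_e^-$ the *gap* of $e$, and $W=\sum_{e\in P}(w_e^++w_e^-)$ the *total weight*. With $avg^\pm=\frac1N\sum_{e\in P}w_e^\pm$, the two sides of the global bound are

$$avg^++avg^-=W/N\qquad\text{and}\qquad\Delta_{max}=\max_{e\in P}|d_e|.$$

As in [8], we assume $\Delta_{max}>0$, since otherwise all clusterings have the same cost.

**Definition 1 (Performance ratio).** If $OPT(I)$ is the minimum cost on $I$, the performance ratio of $\mathcal C$ is

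$$R(I,\mathcal C)=1+\frac{obj(I,\mathcal C)-OPT(I)}{OPT(I)}.$$

To include instances of optimum zero, we read $0/0$ as $0$, and $x/0$ as $\infty$ for $x>0$. For every fixed $x\ge0$, the quotient $x/y$ is then nonincreasing in $y\ge0$.

**Definition 2 (SAP-reduction [6]).** A reduction consists of polynomial-time maps taking an instance $I$ to an instance $I'$, and each solution $S'$ of $I'$ to a solution $S$ of $I$. It is *strict approximation-preserving* (SAP) if $R(I,S)\le R(I',S')$ always holds.

## 4 Theoretical Results and Algorithms

### 4.1 PC-reduction

The reduction of [8] has parameters $M,\gamma>0$ and assigns the weights $\tau_e^\pm=\frac1M\left(\gamma w_e^\pm-\frac{\sigma_e}2\right)$, where $\sigma_e=\gamma(w_e^++w_e^-)-M$. Substituting $\sigma_e$ and writing $\lambda=M/\gamma$ puts it in the following form.

**Definition 3 (PC-reduction [8]).** For $\lambda>0$, the instance $I$ is mapped to the instance $I'$ on $V$ with weights

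$$\tau_e^\pm=\frac12\pm\frac{d_e}{2\lambda},\qquad e\in P. \tag{1}$$

A clustering of $I'$ is returned unchanged.

Both maps take $\mathcal O(|V|^2)$ arithmetic operations.

### 4.2 The global weight bound

The range of $M/\gamma$ in the next statement is the full range allowed in [8], where it is specified in the proof of Theorem 1 and in Algorithm 2.

**Theorem 1 ([8]).** *Suppose that $avg^++avg^-\ge\Delta_{max}$. For every $\lambda=M/\gamma\in[\Delta_{max},\,avg^++avg^-]$, the PC-reduction is a SAP-reduction to Min-PC-CC.*

*Proof.* The two weights in (1) sum to $1$, and they are nonnegative because $|d_e|\le\lambda$. So $I'$ is a Min-PC-CC instance.

A clustering $\mathcal C$ pays one weight of each pair and avoids the other. On $I$, the paid and avoided weights add up to $W$, while avoided minus paid is the correlation

$$c(\mathcal C)=\sum_{e\text{ together in }\mathcal C}d_e\;-\sum_{e\text{ separated in }\mathcal C}d_e . \tag{2}$$

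The weights $\lambda\tau_e^\pm$ have the same gaps $d_e$, hence the same correlation, and their total is $\lambda N\le W$. Therefore

$$2\,obj(I,\mathcal C)=W-c(\mathcal C),\qquad 2\lambda\,obj(I',\mathcal C)=\lambda N-c(\mathcal C). \tag{3}$$

Let $c^*=\max_{\mathcal C}c(\mathcal C)$. Then $W-c^*\ge\lambda N-c^*=2\lambda\,OPT(I')\ge0$, and so

$$R(I,\mathcal C)=1+\frac{c^*-c(\mathcal C)}{W-c^*}\;\le\;1+\frac{c^*-c(\mathcal C)}{\lambda N-c^*}=R(I',\mathcal C). \tag{4}$$

∎

This completes the proof of the main theorem. The rest of the section draws further consequences from (3) and (4).

### 4.3 Necessity of the bound

The bound is presented in [8] as a sufficient condition. For this reduction it is also necessary, on each individual instance.

**Proposition 1.** *Let $\lambda>0$. If $I'$ has nonnegative weights and $R(I,\mathcal C)\le R(I',\mathcal C)$ for all $\mathcal C$, then $\Delta_{max}\le\lambda\le avg^++avg^-$.*

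*Proof.* Nonnegativity in (1) gives $\lambda\ge\Delta_{max}$. Equation (3) and the two equalities in (4) hold without any upper bound on $\lambda$.

Choose a pair $e$ with $d_e\ne0$. Merging its endpoints in the all-singletons clustering changes the correlation by $2d_e$, so some clustering $\mathcal C$ has $c(\mathcal C)<c^*$. If $\lambda N>W$, then $0\le W-c^*<\lambda N-c^*$. The equalities in (4) then give $R(I,\mathcal C)>R(I',\mathcal C)$, a contradiction. ∎

### 4.4 Algorithms

The algorithm GlobalCC of [8] builds $I'$ and passes it to an $\alpha$-approximation algorithm for Min-PC-CC. By Theorem 1, the output is $\alpha$-approximate on $I$. Any slack in the global bound improves this factor.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\rho=\lambda/(avg^++avg^-)\le1$ and $\alpha\ge1$. If a possibly random clustering $\mathcal C$ satisfies $\mathbb E[obj(I',\mathcal C)]\le\alpha\,OPT(I')$, then*

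$$\mathbb E[obj(I,\mathcal C)]\le\bigl(1+(\alpha-1)\rho\bigr)\,OPT(I).$$

*Proof.* The single-cluster and all-singletons clusterings have opposite correlations, so $c^*\ge0$. Hence $\lambda N-c^*=\rho W-c^*\le\rho(W-c^*)$, that is, $\lambda\,OPT(I')\le\rho\,OPT(I)$. By (3),

$$\begin{aligned}
\mathbb E[obj(I,\mathcal C)]-OPT(I)&=\lambda\bigl(\mathbb E[obj(I',\mathcal C)]-OPT(I')\bigr)\\
&\le(\alpha-1)\,\lambda\,OPT(I')\;\le\;(\alpha-1)\,\rho\,OPT(I).
\end{aligned}$$

∎

**Role of $M$ and $\gamma$.** Only the quotient $\lambda$ matters, and each end of its range has a use. At $\lambda=avg^++avg^-$, Equation (3) gives $obj(I,\cdot)=\lambda\,obj(I',\cdot)$, so the original objective is an exact multiple of a probability-constrained one. At $\lambda=\Delta_{max}$, Corollary 1 gives its best factor,

$$1+(\alpha-1)t,\qquad\text{where } t=\frac{\Delta_{max}}{avg^++avg^-}.$$

This $t$ is the *target ratio* varied in the experiments of [8].

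**Using Pivot.** Pivot repeatedly draws a uniformly random unclustered vertex $u$ and clusters it with all unclustered vertices $v$ such that $d_{uv}>0$. On Min-PC-CC instances, its expected cost is at most $5$ times the optimum [1]. As noted in [8], it behaves identically on $I$ and $I'$, because the reduction preserves the signs of the gaps. Thus, whenever $t\le1$, Pivot run directly on $I$ has expected factor $1+4t$. Likewise, the expected $3$-approximation of [10, Theorem 2], run on $I'$ with $\lambda=\Delta_{max}$, has expected factor $1+2t$ on $I$.

## 5 An Example

Let $V=\{1,2,3\}$. Give the pairs $12$ and $23$ the weights $(w^+,w^-)=(4,2)$, and let $13$ be a non-edge. Then $W=12$, $N=3$, $\Delta_{max}=2$, and $c^*=4$, so the admissible range is $2\le\lambda\le4$.

**Table 1.** Performance ratios before and after the reduction.

| Clustering | $c(\mathcal C)$ | On $I$ | On $I'$, $\lambda=2$ | On $I'$, $\lambda=4$ | On $I'$, $\lambda=6$ |
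|---|---|---|---|---|---|
| $\{123\}$ | $4$ | $1$ | $1$ | $1$ | $1$ |
| $\{12\}\{3\}$ or $\{1\}\{23\}$ | $0$ | $3/2$ | $3$ | $3/2$ | $9/7$ |
| $\{13\}\{2\}$ or $\{1\}\{2\}\{3\}$ | $-4$ | $2$ | $5$ | $2$ | $11/7$ |

As Table 1 shows, the reduction raises the ratios of nonoptimal clusterings at $\lambda=2$ and preserves them at $\lambda=4$. At the inadmissible value $\lambda=6$ it lowers them, so it is no longer SAP.

## 6 Conclusions

The performance ratio of a clustering depends on the weights only through their gaps and their total. Up to scale, the PC-reduction keeps the gaps and does not increase the total, which proves the theorem of Mandaglio et al. The same formula identifies exactly when the reduction is SAP and turns slack in the bound into a better guarantee. We have not determined whether the factor $1+4t$ for Pivot is tight.

## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: Ranking and clustering. JACM **55**(5), 23:1–23:27 (2008)
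2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**(1), 89–113 (2004)
3. Cao, Y., Xu, Y.: Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784 (2026)
4. Charikar, M., Guruswami, V., Wirth, A.: Clustering with qualitative information. JCSS **71**(3), 360–383 (2005)
5. Charikar, M., Wirth, A.: Maximizing quadratic programs: Extending Grothendieck's inequality. In: Proc. IEEE FOCS Symp. pp. 54–60 (2004)
6. Crescenzi, P.: A short guide to approximation preserving reductions. In: Proc. IEEE CCC Conf. pp. 262–273 (1997)
7. Demaine, E.D., Emanuel, D., Fiat, A., Immorlica, N.: Correlation clustering in general weighted graphs. TCS **361**(2-3), 172–187 (2006)
8. Mandaglio, D., Tagarelli, A., Gullo, F.: Correlation clustering with global weight bounds. In: Proc. ECML PKDD Conf. (2021)
9. Mandaglio, D., Tagarelli, A., Gullo, F.: Correlation clustering: From local to global constraints (2022). https://iris.unical.it/handle/20.500.11770/389127
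10. Ostovari, M., Zarei, A.: Improved combinatorial approximations for weighted correlation clustering. Discret. Math. Theor. Comput. Sci. **27**(2), #16 (2025). arXiv:2310.09638
11. Puleo, G.J., Milenkovic, O.: Correlation clustering with constrained cluster sizes and extended weights bounds. SIAM J. Optim. **25**(3), 1857–1872 (2015)
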